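# Smoothed MAP inference reproduces the posterior mean up to a dimension-free error

Claude

*Autonomous unpublished manuscript*

## Abstract

How closely can one convex minimization approximate Bayesian inference of $P$ parameters from $N\asymp P$ noisy random measurements? Advani and Ganguli predicted that, for independent log-concave signal and noise coordinates, the best convex M-estimator is a smoothed version of maximum a posteriori (MAP) inference. Later work established such optimality to leading order, with a total excess squared error $o(P)$. We prove that the total excess is $O(1)$ when the signal is strongly log-concave and the noise is log-concave and smooth. The bound holds at every $N$ and $P$, and it needs no independence or symmetry among coordinates. Its order is sharp, even for independent coordinates. For arbitrary log-concave signal and noise with well-conditioned covariances, we obtain an excess $O(P^{1-c})$. The main tool is a diffusion of the quenched disorder that turns the regression problem into two Gaussian denoising problems while moving the posterior mean by only $O(1)$.

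## I. Introduction

When the number of measurements is comparable to the number of unknowns, the mode of a posterior is generally far from its mean. The mode is easy to compute for log-concave models, but it is the mean that minimizes squared error. It is natural to look for a different convex objective whose minimizer lands on the mean.

Advani and Ganguli [1] used the replica method to optimize over separable convex losses and regularizers. For i.i.d. log-concave signal and noise, their optimal pair is obtained by smoothing the two MAP energies at self-consistently chosen scales. They later related this estimator to Bayesian message passing [2]. The form of the loss goes back to Bean et al. [3], and the representation of a posterior mean as a proximal map to Gribonval [4].

The leading-order picture is now largely rigorous. Limiting errors are known for convex M-estimators [5] and, for i.i.d. priors, for the posterior mean [6,7]. For quadratic loss, Celentano and Montanari [8] characterized when a convex penalty reaches the error of Bayesian message passing. Tan, Yang and Rush [9] extended that characterization to rotationally invariant designs. These optimality theorems describe the signal through a one-dimensional distribution, and they leave an unspecified $o(P)$ in the total squared error.

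Related results address other objects. They include consistency of a Thouless–Anderson–Palmer (TAP) minimizer for i.i.d. priors [10], constant-order TAP accuracy for the spherical prior [11], and Gaussian couplings for non-separable iterative algorithms [12].

Here we replace the $o(P)$ for smoothed MAP by the sharp order $O(1)$, under regularity conditions, and we remove the independence of coordinates. To our knowledge, the first improvement is new even in the i.i.d. setting of [1].

### A. Statistical inference framework

We observe $X$ and
$$y=Xs+\epsilon .\tag{1}$$
The $N\times P$ matrix $X$ has i.i.d. $\mathcal N(0,1/P)$ entries, and $\alpha=N/P$ is the measurement density. The signal $s\in\mathbb R^P$ and the noise $\epsilon\in\mathbb R^N$ have densities $e^{-E_s}$ and $e^{-E_\epsilon}$ with convex, possibly infinite, energies. The objects $X,s,\epsilon$ are independent, but the coordinates within $s$ or $\epsilon$ need not be.

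An M-estimator has the form
$$\hat s\in\arg\min_{b\in\mathbb R^P}\ \big[\rho(y-Xb)+\sigma(b)\big].\tag{2}$$
Let $m=\mathbb E[s\mid X,y]$. Every square-integrable estimator satisfies
$$\mathbb E|\hat s-s|^2-\mathbb E|m-s|^2=\mathbb E|\hat s-m|^2 .\tag{3}$$
A bound on (3) therefore compares $\hat s$ with all estimators, convex or not. We ask three questions. How small is (3) for smoothed MAP at finite size? Can it tend to zero? Does optimality survive arbitrary log-concave dependence?

We write $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm and $\|F\|_j=(\mathbb E|F|^j)^{1/j}$ for $j\ge2$. The letters $z,\xi$ denote standard Gaussian vectors. Throughout, $K\ge2$ and $K^{-1}\le\alpha\le K$. Except in Appendix E, $A\lesssim B$ means $A\le C_jK^CB$, where $C$ is absolute and $C_j$ depends only on the moment considered.

## II. Results

### A. Review and formulation of inference in Gaussian noise

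For a log-concave vector $w\in\mathbb R^n$, let $w_\tau=w+\sqrt\tau z$ have energy $E_{w,\tau}$. Its score, posterior mean and total Fisher information are
$$\psi_{w,\tau}=\nabla E_{w,\tau},\qquad \eta_{w,\tau}(u)=u-\tau\psi_{w,\tau}(u),\qquad J[w_\tau]=\mathbb E|\psi_{w,\tau}(w_\tau)|^2 .$$
The convex function
$$R_{w,\tau}(e)=\sup_u\Big\{E_{w,\tau}(u)-\frac{|u-e|^2}{2\tau}\Big\}\tag{4}$$
has $\eta_{w,\tau}$ as its proximal map at scale $\tau$. Define
$$\mathsf M(\lambda)=\frac1P\mathbb E|s-\eta_{s,1/\lambda}(s_{1/\lambda})|^2,\qquad \mathsf J(\kappa)=\frac1PJ[\epsilon_\kappa].$$
The mean field equations and the *smoothed MAP* pair are
$$q=\mathsf M(r),\qquad r=\mathsf J(q),\tag{5}$$
$$\rho=R_{\epsilon,q},\qquad\sigma=R_{s,1/r}.\tag{6}$$
For i.i.d. coordinates, (6) is separable and is exactly the optimal pair of [1], with $q=q_s^{\rm opt}$ and $r=1/q_d^{\rm opt}$. From now on $\hat s$ denotes (2) with this pair.

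We will use two regularity conditions.

- **(S)** The function $E_s-|\cdot|^2/(2K)$ is convex.
- **(N)** $\operatorname{Cov}\epsilon\preceq K\,\mathrm{Id}$, and $E_\epsilon$ is $C^3$ with $\nabla^2E_\epsilon\preceq K\,\mathrm{Id}$ and $|\nabla\Delta E_\epsilon|\le K\sqrt N$.

Condition (S) covers a Gaussian conditioned on any convex set with nonempty interior. It also covers a quadratic energy plus any convex term, such as total variation or a nuclear norm. Condition (N) covers i.i.d. logistic noise and well-conditioned Gaussian noise. By (A2) below, it also covers any log-concave noise of bounded covariance plus an independent white Gaussian component.

### B. Statistical mechanics framework

All our statements are translation equivariant, so we center $s$ and $\epsilon$. Consider the family of problems indexed by $(t,\kappa,\lambda)$ in which one observes
$$X,\qquad y=Xs+e,\qquad h=\lambda s+H.\tag{7}$$
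Here $X$ has i.i.d. $\mathcal N(0,t/P)$ entries, $e$ has the law of $\epsilon_\kappa$, and $H\sim\mathcal N(0,\lambda\,\mathrm{Id})$. These variables and $s$ are independent. Set
$$a=\mathbb E[s\mid X,y,h]-s,\qquad g=\mathbb E[\psi_{\epsilon,\kappa}(e)\mid X,y,h].$$
At $t=0$, problem (7) consists of two denoising problems. At $t=1$ and $\kappa=\lambda=0$, it is (1).

Adaptive interpolation [13] compares free energies along such a family. We instead place the whole family on one probability space.

**Proposition 1.** *Assume (N) and $\operatorname{Cov}s\preceq K\,\mathrm{Id}$. Let $0<\kappa_1,\lambda_1\le1$, and assume either (S) or $\lambda_1\ge1/K$. There are decreasing paths $(\kappa_t,\lambda_t)_{t\in[0,1]}$ ending at $(\kappa_1,\lambda_1)$, with $\kappa_0\lesssim1$ and $1\lesssim\lambda_0\lesssim1$. There is also a process $(s,X_t,e_t,H_t)$ whose law at time $t$ is that of problem $(t,\kappa_t,\lambda_t)$. They satisfy*
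$$\|a_1-a_0\|_j+\|g_1-g_0\|_j\lesssim1,\tag{8}$$
$$\|e_1-X_1a_1+(\kappa_0-\kappa_1)g_1-e_0\|_j\lesssim1,\tag{9}$$
$$\|H_1+X_1^{\mathsf T}g_1+(\lambda_0-\lambda_1)a_1-H_0\|_j\lesssim1,\tag{10}$$
$$|\kappa_0-\kappa_1-\mathsf M(\lambda_0)|+|\lambda_0-\lambda_1-\mathsf J(\kappa_0)|\lesssim P^{-1/2}.\tag{11}$$

The proof is in Appendix B. When $X$ receives a Brownian increment $dX$, we move $e$ by $dX\,a$ and $H$ by $-dX^{\mathsf T}g$. The posterior then feels only a product of two centered variables, which barely shifts its mean. The drift needed to keep the correct marginal laws produces the Onsager terms in (9) and (10).

Itô calculus has been used to derive TAP equations for the Sherrington–Kirkpatrick model [14], and log-concavity to prove overlap concentration [15]. The coupling above allows us to work without removing coordinates one at a time, as the cavity method does.

### C. Inference with regular signal and noise

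#### 1. The excess error does not grow with dimension

**Theorem 1.** *Assume (S) and (N). Then (5) has a unique solution, the minimizer $\hat s$ is unique, and for every $j\ge2$,*
$$\|\hat s-m\|_j\le C_jK^C.\tag{12}$$
*For each $j$, the model can also be coupled to a standard Gaussian $z$ independent of $s$ so that*
$$\|m-\eta_{s,1/r}(s+z/\sqrt r)\|_j\le C_jK^C.\tag{13}$$

The proof is in Appendix C. By (3), no estimator improves on smoothed MAP by more than $O(1/P)$ per coordinate. By (13), the per-coordinate errors of $\hat s$ and $m$ both equal $q+O(P^{-1/2})$.

#### 2. The order is sharp

**Theorem 2.** *Let $\epsilon$ be standard Gaussian. Let the $s_i$ be i.i.d., with a fixed smooth energy whose second derivative lies between two positive constants. Write $\eta$ for the scalar denoiser at variance $1/r$. As $P\to\infty$ with $N/P=\alpha$ fixed,*
$$\liminf\ \mathbb E|\hat s-m|^2\ \ge\ \frac{r^2}{2\alpha}\Big(\mathbb E\big[(s_1-\eta(s_1+z_1/\sqrt r))^3\big]\Big)^2.\tag{14}$$
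*The right side is positive for the energy $s^2/2+\theta\sin s$ when $\theta>0$ and then $\alpha$ are chosen small enough.*

The proof is in Appendix D. The obstruction is the fluctuation of the column norms of $X$. It biases smoothed MAP, but cannot bias the posterior mean.

### D. Inference with arbitrary log-concave signal and noise

We now drop (S) and (N). This admits the Laplace example of [1], as well as uniform distributions on convex bodies. Let $\tilde s$ be any measurable choice of minimizer in (2), (6). Reset it to $\mathbb Es$ if no minimizer exists or if the chosen one is farther than $P$ from $\mathbb Es$.

**Theorem 3.** *Let $s$ and $\epsilon$ be log-concave, with covariances between $K^{-1}\mathrm{Id}$ and $K\,\mathrm{Id}$. Then (5) has a unique solution. There is an absolute $c>0$ such that*
$$q-C_KP^{-c}\le\frac1P\mathbb E|m-s|^2\le\frac1P\mathbb E|\tilde s-s|^2\le q+C_KP^{-c}.\tag{15}$$
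*In particular, $\mathbb E|\tilde s-m|^2\le2C_KP^{1-c}$. The reset has probability at most $C_KP^{-10}$.*

The proof is in Appendix E. Theorems 1 and 3 also apply to correlated designs $AX\Sigma^{1/2}$ with known invertible $A$ and $\Sigma$. One imposes the hypotheses on $\Sigma^{1/2}s$ and $A^{-1}\epsilon$, and measures error in the $\Sigma$-norm.

## III. Discussion

The two smoothing scales of [1] suffice for every well-conditioned log-concave signal and noise, whatever the dependence among their coordinates. For regular models, the agreement with Bayesian inference is much closer than a comparison of limiting risks can show. The vectors $\hat s$ and $m$ each lie at distance of order $\sqrt{Pq}$ from the truth, yet they stay within $O(1)$ of each other.

We do not know whether (12) holds, up to logarithms, under the hypotheses of Theorem 3. Our exponent $c$ is small and has not been optimized. The proofs use Gaussian designs and do not address distributions that are not log-concave. Finally, for dependent coordinates, evaluating a proximal map of (6) is itself a denoising problem, although one that no longer involves $X$.

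## Appendix A. Properties of log-concave distributions

**Concentration.** A log-concave vector with covariance at most $K\,\mathrm{Id}$ satisfies $\operatorname{Var}f\le CK\,\mathbb E|\nabla f|^2$ [16, Theorem 1.1]. If its energy is $\lambda$-strongly convex, the constant $1/\lambda$ suffices, by the Brascamp–Lieb inequality. A Poincaré inequality with constant $C_{\rm P}$ tensorizes and implies
$$\|f-\mathbb Ef\|_j\le C_j\sqrt{C_{\rm P}}\,\|\nabla f\|_j.\tag{A1}$$
Using the earlier bound [17] instead of [16] would leave Theorem 3 unchanged and cost at most logarithmic factors in Theorem 1.

**Denoising.** We drop the index $w$ and put $\lambda=1/\tau$. The posterior given $w_\tau=u$ has Poincaré constant at most $\tau$, so its covariance $A$ satisfies $A\preceq\tau\,\mathrm{Id}$. Since $\nabla\eta=\lambda A$, both $\eta$ and $\tau\psi$ are 1-Lipschitz. Put $\Lambda=|\psi|^2-\operatorname{div}\psi$. Then
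$$\partial_\tau\psi=-\tfrac12\nabla\Lambda,\qquad|\nabla\Delta E_\tau|\le2\tau^{-3/2}\sqrt n,\qquad|\partial_\lambda\eta(u)|\le\tau\big(\sqrt{n\tau}+|u|+\mathbb E|w_\tau|\big).\tag{A2}$$
The first identity is the heat equation. For the two bounds, use
$$\nabla\Delta E_\tau=-\tau^{-3}\operatorname{Cov}(w,|w-\eta|^2\mid u),\qquad\partial_\lambda\eta=-\tfrac12\operatorname{Cov}(w,|w-u|^2\mid u).$$
Then apply Cauchy–Schwarz, the posterior Poincaré inequality and $\mathbb E\psi(w_\tau)=0$.

We also use the standard heat-flow identities
$$\partial_\tau J=-\mathbb E|\nabla\psi|^2,\qquad\partial_\lambda\mathbb E\operatorname{tr}A=-\mathbb E\operatorname{tr}A^2,\qquad\partial_\lambda\mathbb E\operatorname{tr}A^2\ge-2\,\mathbb E\operatorname{tr}A^3.$$
The last two follow from Eldan's stochastic localization [18], in which $A$ has drift $-A^2$. Together with $\lambda A\preceq\mathrm{Id}$, they show that
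$$f_w(\lambda):=\frac\lambda n\mathbb E\operatorname{tr}A=1-\frac\tau nJ[w_\tau]\quad\text{is nondecreasing and concave}.\tag{A3}$$
If $\operatorname{Cov}w\preceq K\,\mathrm{Id}$, the Cramér–Rao inequality gives $J[w_\tau]\ge n/(K+\tau)$.

**The functions $R$.** Let $\Theta=|\cdot|^2/2-\tau E_\tau$. Then $\nabla\Theta=\eta$, and $\tau R_\tau+|\cdot|^2/2$ is the convex conjugate of $\Theta$. Hence $R_\tau$ is closed and convex, and
$$\psi(u)\in\partial R_\tau(\eta(u)),\qquad R_\tau(\eta(u))=E_\tau(u)-\tfrac\tau2|\psi(u)|^2.\tag{A4}$$
It is coercive because $R_\tau\ge E_\tau$.

Under (S), $A\preceq(K^{-1}+\lambda)^{-1}\mathrm{Id}$, so $\sigma$ is $K^{-1}$-strongly convex. Under (N), the conditional Cramér–Rao inequality gives $A\succeq(K+\lambda)^{-1}\mathrm{Id}$. So $\rho$ is finite and has a $K$-Lipschitz gradient.

For $\tau'\le\tau$ we have
$$R_\tau(\eta_{\tau'}(u'))\le E_{\tau'}(u')-\tfrac{\tau'}2|\psi_{\tau'}(u')|^2+\tfrac n2\log(\tau/\tau').\tag{A5}$$
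To see this, let $\pi$ be the posterior given $w_{\tau'}=u'$, with mean $e$. The Gibbs variational principle gives, for all $u$,
$$E_\tau(u)\le\mathrm{KL}(\pi\,\|\,\text{law of }w)+\frac{|u-e|^2+\operatorname{tr}\operatorname{Cov}\pi}{2\tau}+\frac n2\log2\pi\tau,$$
with equality at $(\tau',u')$. Substituting in (4) proves (A5).

**Smooth noise.** Under (N), for $0<\kappa\lesssim1$, the score $\psi=\psi_{\epsilon,\kappa}$ satisfies
$$0\preceq\nabla\psi\preceq(\kappa+K^{-1})^{-1}\mathrm{Id},\qquad|\psi(u)|+|\nabla\Lambda(u)|\lesssim\sqrt N+|u|.\tag{A6}$$
The matrix bound follows from the bounds on $A$. Together with $\mathbb E\psi(\epsilon_\kappa)=0$, it bounds $|\psi(u)|$.

Now let $\Lambda_0=|\nabla E_\epsilon|^2-\Delta E_\epsilon$. With expectations conditional on $\epsilon_\kappa=u$,
$$\psi=\mathbb E\nabla E_\epsilon,\quad\nabla\psi=\mathbb E\nabla^2E_\epsilon-\operatorname{Cov}(\nabla E_\epsilon),\quad\nabla\Lambda=\mathbb E\nabla\Lambda_0-\operatorname{Cov}(\nabla E_\epsilon,\Lambda_0).$$
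Thus $\operatorname{Cov}(\nabla E_\epsilon)\preceq K\,\mathrm{Id}$. We also have $|\nabla\Lambda_0|\le2K|\nabla E_\epsilon|+K\sqrt N$ and $\operatorname{Var}\Lambda_0\le\kappa\,\mathbb E|\nabla\Lambda_0|^2$. These give the bound on $\nabla\Lambda$.

## Appendix B. Proof of Proposition 1

Bounds marked $\lesssim_X$ hold pointwise, up to an extra factor $(1+\|X\|_{\rm op})^C$. All moments of this factor are $\lesssim1$, so Hölder's inequality absorbs it.

### 1. Derivatives of the posterior mean

Let $\nu$ be the density of $\epsilon_\kappa$, and write $\psi=\psi_{\epsilon,\kappa}$, so that $\Lambda=\Delta\nu/\nu$. Brackets $\langle\cdot\rangle$ denote averages over $x=s'-s$, where $s'$ is a posterior sample. The partition function is
$$Z=\int e^{-E_s(s+x)+H\cdot x-\lambda|x|^2/2}\,\nu(e-Xx)\,dx.$$
This measure has Poincaré constant at most $K$. Put
$$p=\psi(e-Xx),\quad\Psi=\nabla\psi(e-Xx),\quad\bar x=x-a,\quad\bar p=p-g,\quad\zeta=(-\bar p,\bar x),\quad\Gamma=\langle\bar p\bar x^{\mathsf T}\rangle.$$
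Then $a=\langle x\rangle$, $g=\langle p\rangle$, and $S:=\nabla_{(e,H)}\log Z=(-g,a)$.

Since $p$ is $K\|X\|_{\rm op}$-Lipschitz in $x$, the Poincaré inequality gives $\|\langle\zeta\zeta^{\mathsf T}\rangle\|_{\rm op}\lesssim_X1$. The same bound holds for $\Gamma$ and for
$$\nabla S=\langle\zeta\zeta^{\mathsf T}\rangle-\operatorname{diag}(\langle\Psi\rangle,0).$$
In particular, $\partial_{e_\mu}a_i=-\Gamma_{\mu i}$ and $\partial_{H_i}g_\mu=\Gamma_{\mu i}$.

Define
$$D_{\mu i}=\partial_{X_{\mu i}}+a_i\partial_{e_\mu}-g_\mu\partial_{H_i}.$$
For an $N\times P$ matrix $M$, differentiation gives
$$T[M]:=\sum M_{\mu i}D_{\mu i}S=\langle(\bar p\cdot M\bar x)\zeta\rangle+(\langle\Psi M\bar x\rangle,0).$$
The $x$-gradient of $\bar p\cdot M\bar x$ is $M^{\mathsf T}\bar p-X^{\mathsf T}\Psi M\bar x$, whose mean square is $\lesssim_X|M|^2$. By Poincaré and Cauchy–Schwarz,
$$|T[M]|\lesssim_X|M|,\qquad\sum_{\mu,i}|D_{\mu i}S|^2\lesssim_XP.\tag{B1}$$
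The second bound holds because $T$ has rank at most $N+P$.

### 2. The path and concentration of overlaps

In this appendix only, let $q=\mathbb E|a|^2/P$ and $r=\mathbb E|g|^2/P$. These are continuous functions of $(t,\kappa,\lambda)$, with $q\le K$ and $r\le\alpha K$. Peano's theorem gives a solution of
$$\dot\kappa=-q,\qquad\dot\lambda=-r,$$
integrated backward from $(\kappa_1,\lambda_1)$. Along it, $\kappa_t,\lambda_t\lesssim1$.

Put $k=\psi(e)$ and $l=H/\lambda$. Integration by parts gives $N=\mathbb E\,k\cdot y=\mathbb E\,g\cdot y$. Since $\|y\|_2\lesssim\sqrt P$, we obtain $r\gtrsim1$. Therefore
$$\lambda_t\gtrsim1-t,\qquad\int_0^1\lambda_t^{-1/2}dt\lesssim1.\tag{B2}$$

Write $X=\sqrt{t/P}\,G$ and $H=\sqrt\lambda\,z$. The vector $(s,e,z,G)$ has Poincaré constant $\lesssim1$. By (A1), (A6) and conditional Jensen, the $L^j$ norms of $s,e,k,a,g$ are $\lesssim\sqrt P$.

The derivative of $S$ in the $X$-direction $M$ is $T[M]-\nabla S\,(Ma,-M^{\mathsf T}g)$. The vectors $a+s$ and $g$ depend on $s$ only through $y$ and $h$. Hence the Jacobian of $(a,g)$ in $(s,e,z,G)$ has operator norm $\lesssim_X1+(|a|+|g|)/\sqrt P$. By (A1) and (A6), each of
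$$|a|^2,\quad|g|^2,\quad z\cdot a,\quad k\cdot g,\quad\Lambda(e)\tag{B3}$$
differs from its mean by $\lesssim\sqrt P$ in every $L^j$. Moreover,
$$\mathbb E\,k\cdot g=Pr,\qquad\mathbb E\Lambda(e)=0,\qquad\mathbb E\,l\cdot a=\mathbb E\langle|\bar x|^2\rangle=Pq.$$

Define
$$\mathcal A=|\bar x|^2-Pq,\qquad\mathcal B=|\bar p|^2-\operatorname{tr}\Psi+Pr,\qquad\mathcal C=\nabla\Lambda(e-Xx)-2\Psi g.$$
Given the data, $s'$ and $s$ have the same law. So under $\mathbb E\langle\cdot\rangle$, the variable $\mathcal A$ has the law of $|a|^2-Pq$, and $\mathcal B$ has the law of $\Lambda(e)-2k\cdot g+|g|^2+Pr$. With (A6) for $\mathcal C$, this gives
$$\|\mathcal A\|_j+\|\mathcal B\|_j+\|\mathcal C\|_j\lesssim\sqrt P\quad\text{under }\mathbb E\langle\cdot\rangle.\tag{B4}$$

### 3. A diffusion with the required marginals

The operators $\delta_eF=\operatorname{div}_eF-k\cdot F$ and $\delta_HF=\operatorname{div}_HF-l\cdot F$ have mean zero on compactly supported smooth fields. For a test function $f(s,X,e,H)$, set
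$$\begin{aligned}Lf={}&\frac1{2P}\Delta_Xf-\frac q2k\cdot\nabla_ef-\frac r2l\cdot\nabla_Hf\\&+\frac1P\delta_e\Big[(\nabla_Xf)a+\tfrac12|a|^2\nabla_ef-(a\cdot\nabla_Hf)g\Big]+\frac1P\delta_H\Big[-(\nabla_Xf)^{\mathsf T}g+\tfrac12|g|^2\nabla_Hf\Big].\end{aligned}$$
The heat equation shows that the first line has mean $\frac d{dt}\mathbb Ef$. The second line has mean zero. Thus the laws of problem $(t,\kappa_t,\lambda_t)$ solve the Fokker–Planck equation for $L$.

Expanding the divergences gives
$$L=\frac1{2P}\sum D_{\mu i}^2+b_X\cdot\nabla_X+b_e\cdot\nabla_e+b_H\cdot\nabla_H,$$
where the coefficients in $D_{\mu i}^2$ are frozen, and
$$\begin{aligned}b_X&=(gl^{\mathsf T}-ka^{\mathsf T}-2\Gamma)/P,\\b_e&=-\tfrac12(q+|a|^2/P)k-\Gamma a/P,\\b_H&=-\tfrac12(r+|g|^2/P)l+(2\Gamma^{\mathsf T}g-a\,\delta_eg)/P.\end{aligned}$$

We apply the superposition principle [19, Theorem 2.5]. It states that a weakly continuous probability solution of a Fokker–Planck equation is the family of marginals of a solution to the martingale problem, provided the Borel coefficients are integrable against it in space and time. Integrability follows from step 2. We obtain a process with the required marginals and constant $s$, satisfying
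$$dX=\frac{dW}{\sqrt P}+b_Xdt,\qquad de=\frac{dW\,a}{\sqrt P}+b_edt,\qquad dH=-\frac{dW^{\mathsf T}g}{\sqrt P}+b_Hdt,$$
for a matrix Brownian motion $W$.

Since $\operatorname{div}_eg=Pr-\langle\mathcal B\rangle$, two cancellations occur:
$$\begin{aligned}\mathcal R_e&:=b_e-b_Xa+qg=\tfrac12(|a|^2/P-q)k+(q-l\cdot a/P)g+\Gamma a/P,\\\mathcal R_H&:=b_H+b_X^{\mathsf T}g+ra=\tfrac12(|g|^2/P-r)l+\langle\mathcal B\rangle a/P.\end{aligned}$$
By (B3) and (B4),
$$\|b_X\|_j+\|\mathcal R_e\|_j+\|\mathcal R_H\|_j\lesssim\lambda_t^{-1/2}.\tag{B5}$$

### 4. The motion of the posterior mean

The function $Z$ is smooth in $(X,e,H)$, because $\kappa_t,\lambda_t>0$. It satisfies
$$\partial_{X_{\mu i}}Z=-\partial_{e_\mu}\partial_{H_i}Z,\qquad\partial_tZ=-\tfrac q2\Delta_eZ+\tfrac r2\Delta_HZ.$$
Freeze $a$ and $g$, and introduce
$$\tilde Z(\beta,\theta)=e^{g\cdot\beta-a\cdot\theta}\frac{Z(X,e+\beta,H+\theta)}{Z(X,e,H)}=\Big\langle e^{\theta\cdot\bar x+g\cdot\beta}\frac{\nu(e-Xx+\beta)}{\nu(e-Xx)}\Big\rangle.$$
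Then $\tilde Z(0)=1$ and $\nabla\tilde Z(0)=0$. Under this conjugation, $\partial_e$ becomes $\partial_\beta-g$ and $\partial_H$ becomes $\partial_\theta+a$. Hence $D_{\mu i}$ becomes $-\partial_{\beta_\mu}\partial_{\theta_i}-g_\mu a_i$.

The constant $g_\mu a_i$ drops out of $D^2\log Z=D^2Z/Z-(DZ/Z)^2$. Taking gradients at zero gives
$$\sum D_{\mu i}^2S=\nabla\Delta_\beta\Delta_\theta\tilde Z(0)-2T[\Gamma],$$
$$\partial_tS=\nabla\big(-\tfrac q2\Delta_\beta+\tfrac r2\Delta_\theta\big)\tilde Z(0)+\nabla S\,(qg,ra).$$
The first-order part of $L$ contributes $T[b_X]+\nabla S\,(b_e-b_Xa,\ b_H+b_X^{\mathsf T}g)$. The higher derivatives combine as
$$\nabla(\Delta_\theta-Pq)(\Delta_\beta+Pr)\tilde Z(0)=\langle\mathcal A\mathcal B\zeta\rangle+(\langle\mathcal A\mathcal C\rangle,0).$$
Itô's formula therefore reads
$$dS=\frac{T[dW]}{\sqrt P}+\Big\{\frac{\langle\mathcal A\mathcal B\zeta\rangle+(\langle\mathcal A\mathcal C\rangle,0)}{2P}+T[b_X-\Gamma/P]+\nabla S\,(\mathcal R_e,\mathcal R_H)\Big\}dt.$$

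We have $|\langle\mathcal A\mathcal B\zeta\rangle|\lesssim_X\langle\mathcal A^2\mathcal B^2\rangle^{1/2}$. So (B1), (B4) and (B5) bound the drift by $\lesssim\lambda_t^{-1/2}$ in every $L^j$. By (B1), the total quadratic variation grows at rate $\lesssim_X1$. The Burkholder–Davis–Gundy and Minkowski inequalities, with (B2), give
$$\sup_t\|S_t-S_0\|_j\lesssim1.\tag{B6}$$
This proves (8).

Next let $U=e-Xa+(\kappa_0-\kappa_t)g$ and $V=H+X^{\mathsf T}g+(\lambda_0-\lambda_t)a$. The terms $dW\,a$ and $dW^{\mathsf T}g$ cancel, leaving
$$dU=\mathcal R_edt-X\,da+(\kappa_0-\kappa_t)dg-\frac1P\Big(\sum_iD_{\mu i}a_i\Big)_\mu dt,$$
$$dV=\mathcal R_Hdt+X^{\mathsf T}dg+(\lambda_0-\lambda_t)da+\frac1P\Big(\sum_\mu D_{\mu i}g_\mu\Big)_idt.$$
The last term in each line has norm $\lesssim_X1$, by Cauchy–Schwarz and (B1). The estimates used for (B6) now give (9) and (10).

Finally, (B6) shows that $q$ and $r$ vary by $\lesssim P^{-1/2}$ along the path. At $t=0$ they equal $\mathsf M(\lambda_0)$ and $\mathsf J(\kappa_0)$. Integrating $\dot\kappa=-q$ and $\dot\lambda=-r$ proves (11). ∎

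## Appendix C. Proof of Theorem 1

**The mean field equations.** Let $F=\mathsf M\circ\mathsf J$. By (A6), $\mathsf J'\ge-\mathsf J/(\kappa+K^{-1})$, so $(\kappa+K^{-1})\mathsf J(\kappa)$ is nondecreasing. By (A3), $\mathsf J(\kappa)F(\kappa)$ is nonincreasing. Thus $F(\kappa)/(\kappa+K^{-1})$ is nonincreasing, and
$$\frac d{d\kappa}\,\frac{\kappa-F(\kappa)}{\kappa+K^{-1}}\ge\frac{K^{-1}}{(\kappa+K^{-1})^2}.\tag{C1}$$
Since $\mathsf M(\alpha K)\le F\le K$, there is exactly one fixed point $q$. It satisfies $q\le K$ and $1\lesssim r\lesssim1$.

Apply Proposition 1 with $\kappa_1,\lambda_1\le1/P$. Under (S) and (N), $\mathsf M$ and $\mathsf J$ have Lipschitz constants $\lesssim1$. Therefore (11) and (C1) give
$$|\kappa_0-q|+|\lambda_0-r|\lesssim P^{-1/2}.\tag{C2}$$

**An approximate stationary point.** Write $O(1)$ for a vector whose $L^j$ norms are $\lesssim1$. Put $z=H_0/\sqrt{\lambda_0}$ and
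$$s^*=\eta_{s,1/r}(s+z/\sqrt r),\qquad a^*=s^*-s,\qquad v^*=\sqrt r\,z-ra^*,\tag{C3}$$
$$g^*=\psi_{\epsilon,q}(e_0),\qquad e^*=e_0-qg^*.$$
By (A4), $v^*\in\partial\sigma(s^*)$ and $g^*=\nabla\rho(e^*)$. By (A2), (A6) and (C2), $a_0-a^*$ and $g_0-g^*$ are $O(1)$.

Enlarge the probability space so that $e_1=\epsilon+\sqrt{\kappa_1}\xi$, with $(s,X_1,H_1,\epsilon,\xi)$ independent. Set $X=X_1$ and $y=Xs+\epsilon$. Both $H_1$ and $\sqrt{\kappa_1}\xi$ are $O(1)$. So (8)–(10) become
$$y-Xs^*=e^*+O(1),\qquad X^{\mathsf T}g^*=v^*+O(1).$$
Since $\nabla\rho$ is $K$-Lipschitz, the subgradient $v^*-X^{\mathsf T}\nabla\rho(y-Xs^*)$ of the objective at $s^*$ is $O(1)$. The objective is $K^{-1}$-strongly convex. Its minimizer is therefore unique, and $\hat s-s^*=O(1)$.

We also have $s+a_1-s^*=O(1)$. At fixed $N$ and $P$, dominated convergence in the posterior integrals shows that $s+a_1\to m$ as $\kappa_1,\lambda_1\to0$. The convergence holds in $L^j$, because conditional Jensen bounds all moments uniformly. Choose $\kappa_1,\lambda_1$ so small that $\|s+a_1-m\|_j\le1$. This proves (13) and (12). ∎

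## Appendix D. Proof of Theorem 2

Here $\rho=|\cdot|^2/2$ up to a constant, $\sigma$ is separable, and $q,r$ do not depend on $P$. We also write $\sigma$ for its scalar summand and $E$ for the scalar prior energy. The bounds on $A$ in Appendix A place $\sigma''$ between two positive constants.

Let $X^1$ be the first column of $X$. Since $s$ is independent of $X$,
$$\mathbb E\,m_1(P|X^1|^2-N)=\mathbb E\,s_1(P|X^1|^2-N)=0.$$
Gaussian integration by parts, at fixed $s$ and $\epsilon$, gives
$$\mathcal D:=\mathbb E\,\hat s_1(P|X^1|^2-N)=\mathbb E\,X^1\cdot\nabla_{X^1}\hat s_1.$$
Cauchy–Schwarz and exchangeability now yield
$$\mathbb E|\hat s-m|^2\ge\mathcal D^2/(2\alpha).\tag{D1}$$

Differentiate the stationarity equation $X^{\mathsf T}(\epsilon+Xs-X\hat s)=\sigma'(\hat s)$. With $\hat C=(X^{\mathsf T}X+\operatorname{diag}\sigma''(\hat s))^{-1}$ and $\phi=\sigma'/\sigma''$, we find
$$d:=\partial_{s_1}\hat s_1=1-\hat C_{11}\sigma''(\hat s_1),\qquad X^1\cdot\nabla_{X^1}\hat s_1=(1-d)\phi(\hat s_1)+d(s_1-\hat s_1).$$
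Let $\Omega(s,b)=\int_0^b\phi+(b-s)^2/2$. The last expression equals $\phi-d\,\partial_b\Omega$, evaluated at $(s_1,\hat s_1)$. Integration by parts in $s_1$ eliminates $d$:
$$\mathcal D=\mathbb E\,\Xi(s_1,\hat s_1),\qquad\Xi(s,b)=\phi(b)+\partial_s\Omega(s,b)-\Omega(s,b)E'(s).$$

The function $\Xi$ is continuous and has polynomial growth. Apply Theorem 1 to a uniformly chosen coordinate. It gives $\mathcal D\to\mathbb E\,\Xi(s_1,\eta(v))$, where $v=s_1+z_1/\sqrt r$.

Now reverse the integration by parts in this scalar problem. There $d=rA(v)$, with $A(v)=\operatorname{Var}(s_1\mid v)=1/(\sigma''(\eta(v))+r)$. Also $\sigma'(\eta(v))=\psi(v)$ is the score of $v$. The limit is
$$\mathbb E[A(v)\psi(v)]+r\,\mathbb E[A(v)(s_1-\eta(v))]=\mathbb EA'(v)=r\,\mathbb E(s_1-\eta(v))^3.$$
Together with (D1), this proves (14).

For the energy $s^2/2+\theta\sin s$, the third central moment of the prior is $\theta e^{-1/2}+O(\theta^2)$. As $\alpha\to0$ we have $r=\alpha/(1+q)\to0$, and $\mathbb E(s_1-\eta(v))^3$ tends to this moment. ∎

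## Appendix E. Proof of Theorem 3

In this appendix, $\lesssim$ and $\tilde O$ hide factors $C_{K,j}(\log P)^C$. We may assume that $P$ is large.

### 1. Fisher information at small smoothing scales

For $w=s$ or $w=\epsilon$, of dimension $n$, we claim that
$$J[w_\tau]\le Ln\tau^{-2/3}\quad(0<\tau\le1),\qquad\text{for some }1\le L\lesssim1.\tag{E1}$$
We use the following result of Bizeul and Klartag [20, Theorem 1.5 and Corollary 1.6]. Every isotropic log-concave $Y$ and every gauge satisfy $\mathbb E\|z\|\le C\log n\;\mathbb E\|Y\|$.

Let $Y=w+\sqrt\tau z$ have energy $E$ and score $\psi$. Convexity and integration by parts give $E(0)\le\mathbb EE(Y)\le\min E+n$. Let $\|\cdot\|$ be the gauge of $\mathcal K=\{E\le E(0)+n\}$. Then
$$\|u\|\le1+(E(u)-\min E)/n,$$
so $\mathbb E\|Y\|\le2$. The cited comparison, the covariance bounds and Jensen's inequality give $\mathbb E\|z\|\lesssim1$.

The Lipschitz constant of a gauge is at most $\sqrt{2\pi}\,\mathbb E\|z\|$. By Gaussian concentration, $\|z\|\lesssim\sqrt{\log(e/\tau)}$ outside an event of probability at most $\tau^2$.

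For $u\in\mathcal K$, convexity gives $\psi(Y)\cdot u\le\psi(Y)\cdot Y+2n$. The right side is nonnegative and has mean $3n$. Thus the good event contributes $\lesssim n\sqrt{\log(e/\tau)}$ to $\mathbb E\,z\cdot\psi(Y)$. The bad event contributes at most $(\mathbb E|z|^4)^{1/4}\sqrt{n/\tau}\,\tau^{1/2}\le Cn$. Since $J[w_\tau]=\tau^{-1/2}\mathbb E\,z\cdot\psi(Y)$, the claim follows.

### 2. Stability of the mean field equations

By (E1), $f_w(\lambda)\ge1-L\lambda^{-1/3}$ for $\lambda\ge1$. By Cramér–Rao, $f_w(\lambda)\le1-(1+K\lambda)^{-1}$. Put $\lambda^+=(2L(1+K\lambda))^3$. Concavity in (A3) gives
$$f_w'(\lambda)\ge\frac{f_w(\lambda^+)-f_w(\lambda)}{\lambda^+}\ge\frac1{2(1+K\lambda)\lambda^+}.$$
Since $\kappa\mathsf J(\kappa)=\alpha(1-f_\epsilon(1/\kappa))$, its derivative is positive, and
$$(\kappa\mathsf J(\kappa))'\gtrsim1\quad\text{for }1\lesssim\kappa\lesssim1.\tag{E2}$$

Concavity also gives $\mathsf M(\lambda)\ge1/(2\max\{(2L)^3,\lambda\})$. With (E1), this shows that $F=\mathsf M\circ\mathsf J$ satisfies $F(\kappa)>\kappa$ below a threshold that is $\gtrsim1$. Also $F\le K$, and
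$$\frac{F(\kappa)}\kappa=\frac{f_s(\mathsf J(\kappa))}{\kappa\mathsf J(\kappa)}$$
is strictly decreasing. Hence (5) has a unique solution, with $1\lesssim q,r\lesssim1$. By (E2),
$$-\frac d{d\kappa}\log\frac{F(\kappa)}\kappa\gtrsim1\quad\text{on }[q/2,2q].\tag{E3}$$

### 3. A lower bound on the Bayes error

Take $\lambda=P^{-c_0}$ and $\kappa=\lambda^6$. Apply Proposition 1 to the noise $\epsilon_{\kappa/2}$, with $\kappa_1=\kappa/2$ and $\lambda_1=\lambda$. By (A2), its hypotheses hold with $K$ replaced by $C_K\kappa^{-3/2}$. For a small absolute $c_0$, the errors in (11) are at most $\kappa$.

Let $m'=\mathbb E[s\mid X,y+\sqrt\kappa\xi,h]$ and $\bar\kappa=\kappa_0+\kappa/2$. Using (8) as well, we obtain
$$\mathsf M(\lambda_0)\le\bar\kappa\le\mathsf M(\lambda_0)+2\kappa,\qquad\lambda_0\le\mathsf J(\bar\kappa)+2\lambda,\qquad\tfrac1P\mathbb E|m'-s|^2\ge\mathsf M(\lambda_0)-\kappa.$$
By (A3),
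$$\bar\kappa\ge F(\bar\kappa)\,\frac{\mathsf J(\bar\kappa)}{\mathsf J(\bar\kappa)+2\lambda}.$$
Since $\mathsf J(\bar\kappa)\gtrsim1$, (E3) implies $\bar\kappa\ge q-\tilde O(\lambda)$. Thus $\mathbb E|m'-s|^2\ge P(q-\tilde O(\lambda))$.

It remains to remove the added noise. Let $m^\circ=\mathbb E[s\mid X,y,h]$. The posterior defining $m'$ is $\lambda$-strongly log-concave. It therefore satisfies Talagrand's inequality $W_2^2\le(2/\lambda)\mathrm{KL}$ [21].

The mean divergence of the posterior defining $m^\circ$ from this one is the mutual information lost by adding $\sqrt\kappa\xi$. Write $\operatorname{Ent}$ for differential entropy. Adding noise cannot decrease the conditional entropy of $y$, so the loss is at most
$$\operatorname{Ent}(\epsilon_\kappa)-\operatorname{Ent}(\epsilon)=\tfrac12\int_0^\kappa J[\epsilon_\tau]d\tau\lesssim P\lambda^2,$$
by de Bruijn's identity and (E1). Consequently,
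$$\mathbb E|m-s|^2\ge\mathbb E|m^\circ-s|^2=\mathbb E|m'-s|^2-\mathbb E|m^\circ-m'|^2\ge P(q-\tilde O(\lambda)).\tag{E4}$$

### 4. An upper bound on the error of smoothed MAP

We use Gordon's comparison [22] in the form of [23]. For compact index sets, a continuous $\varphi$ and a standard Gaussian matrix $G$,
$$\mathbb P\big(\min\max\,[u\cdot Gx+\varphi]\le t\big)\le2\,\mathbb P\big(\min\max\,[|x|\,\xi\cdot u-|u|\,z\cdot x+\varphi]\le t\big).$$
Condition on $(s,\epsilon)$, call a pair $(x,e)$ *feasible* if $e=\epsilon-Xx$, and put
$$\Delta(x,e)=\big|\epsilon+|x|\xi/\sqrt P-e\big|-z\cdot x/\sqrt P.$$
Apply the comparison to $u\cdot(\epsilon-Xx-e)$ with $|u|=1$. For a compact set $\mathcal S$, it gives
$$\mathbb P(\mathcal S\text{ contains a feasible pair})\le2\,\mathbb P(\min_{\mathcal S}\Delta\le0).\tag{E5}$$
If $\mathcal S$ is also convex, separate it from the feasible affine space and apply the comparison to the negated process. Since $\max\min\le\min\max$, this gives
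$$\mathbb P(\mathcal S\text{ contains no feasible pair})\le2\,\mathbb P(\min_{\mathcal S}\Delta\ge0).\tag{E6}$$

Define $s^*,a^*,v^*$ by (C3), using the present $z$. Then
$$\mathbb E|a^*|^2=Pq,\qquad\mathbb E\,z\cdot a^*=Pq\sqrt r,\qquad\mathbb E\,v^*\cdot a^*=0.$$
Set
$$q'=q+P^{-1/8},\qquad q''=q-P^{-1/3},\qquad\ell=\operatorname{Ent}(\epsilon_q)-Pqr/2+\mathbb E\sigma(s^*).$$
Intersect $\{\rho(e)+\sigma(s+x)\le\ell+P^{0.7}\}$ with $\{|x|^2=Pq'\}$ to obtain $\mathcal S_{\rm out}$, and with $\{|x|^2\le Pq'\}$ to obtain $\mathcal S_{\rm in}$. Both sets are compact, and $\mathcal S_{\rm in}$ is convex.

We will use the flow $\partial_\tau Y_\tau=k_\tau/2$, where $k_\tau=\psi_{\epsilon,\tau}(Y_\tau)$. By the heat equation, it transports the laws of $\epsilon_\tau$. Run toward smaller $\tau$, it is 1-Lipschitz, because the score is monotone. By (A2), for $\tau\in[q'',q']$,
$$\|\partial_\tau k_\tau\|_2=\tfrac12\|\nabla\Delta E_{\epsilon,\tau}-(\nabla\psi_{\epsilon,\tau})k_\tau\|_2\lesssim\sqrt P.\tag{E7}$$

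The squared norms, inner products and energies used below have gradients in $(s,\epsilon,z,\xi)$ with $L^j$ norms $\lesssim\sqrt P$. For $\sigma(s^*)$ this follows from (A4). By (A1), they all lie within $P^{0.6}$ of their means, except with probability $O(P^{-j})$ for every $j$. We work on this event.

*The outer set.* Start the flow at $Y_{q'}=\epsilon+\sqrt{q'}\xi$, and put $u=k_q$. Suppose that $|x|^2=Pq'$ and $\Delta(x,e)\le0$. Then $u\cdot e\ge u\cdot Y_{q'}-|u|\,z\cdot x/\sqrt P$. The subgradient inequalities from (A4) give
$$\begin{aligned}\rho(e)+\sigma(s+x)\ge{}&E_{\epsilon,q}(Y_q)+\tfrac q2|u|^2+u\cdot(Y_{q'}-Y_q)+\sigma(s^*)-v^*\cdot a^*\\&-\sqrt{Pq'}\,\big|ra^*+(|u|/\sqrt P-\sqrt r)z\big|\\\ge{}&\ell+Pr(q-\sqrt{qq'})+\tfrac12\int_q^{q'}\mathbb E\,k_q\cdot k_\tau\,d\tau-\tilde O(P^{0.6}).\end{aligned}$$
By (E7), $\mathbb E\,k_q\cdot k_\tau\ge P\sqrt{r\mathsf J(\tau)}-\tilde O(P(\tau-q)^2)$. The last line is therefore at least
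$$\ell+\frac P2\int_q^{q'}\sqrt{r/\tau}\,\Big(\sqrt{\tau\mathsf J(\tau)}-\sqrt{q\mathsf J(q)}\Big)d\tau-\tilde O(P^{5/8}).$$
By (E2), the integral term is $\gtrsim P^{3/4}$. Hence $\Delta>0$ throughout $\mathcal S_{\rm out}$.

*The inner set.* Now start the flow at $Y_q=\epsilon+\sqrt q\,\xi$. Take $x=a^*$ and $e=Y_{q''}-q''k_{q''}$. Use (A5), together with $\operatorname{Ent}(\epsilon_{q''})\le\operatorname{Ent}(\epsilon_q)$ and $\mathsf J(q'')\ge r$. This gives
$$\rho(e)+\sigma(s^*)\le\ell+\tilde O(P^{2/3}).$$
Also $|a^*|^2<Pq'$, so $(x,e)\in\mathcal S_{\rm in}$. Minkowski's inequality gives
$$\frac{\|Y_q-e\|_2}{\sqrt P}\le q''\sqrt{\mathsf J(q'')}+\frac12\int_{q''}^q\sqrt{\mathsf J(\tau)}\,d\tau=q\sqrt r-\int_{q''}^q\frac{(\tau\mathsf J(\tau))'}{2\sqrt{\mathsf J(\tau)}}\,d\tau.$$
The last integral is $\gtrsim P^{-1/3}$ by (E2). On the other hand, $z\cdot a^*/\sqrt P=q\sqrt{rP}+\tilde O(P^{0.1})$. Replacing $\sqrt q$ by $|a^*|/\sqrt P$ in $Y_q$, and passing from $\|Y_q-e\|_2$ to $|Y_q-e|$, each cost $\tilde O(P^{0.1})$. Since $1/6>0.1$, we conclude that $\Delta(x,e)<0$.

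*Conclusion.* By (E5) and (E6), the following holds except with probability $O(P^{-j})$. The sublevel set of the objective at height $\ell+P^{0.7}$ meets the ball $|b-s|^2\le Pq'$ but misses its boundary. This set is closed and convex, so it lies inside the ball. Thus minimizers exist, and all of them satisfy $|\hat s-s|^2\le Pq'$.

We also have $|s|\le P/2$ except with probability $O(P^{-j})$, which bounds the probability of a reset. Since $|\tilde s|\le P$ always,
$$\mathbb E|\tilde s-s|^2\le Pq+P^{7/8}+O(1).$$
Together with (E4) and (3), this proves (15) for any $c<\min(c_0,1/8)$. ∎

## References

1. M. Advani and S. Ganguli, Statistical mechanics of high-dimensional inference, arXiv:1601.04650 (2016).
2. M. Advani and S. Ganguli, An equivalence between high dimensional Bayes optimal inference and M-estimation, NeurIPS (2016).
3. D. Bean, P. Bickel, N. El Karoui and B. Yu, Optimal M-estimation in high-dimensional regression, PNAS 110 (2013).
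4. R. Gribonval, Should penalized least squares regression be interpreted as maximum a posteriori estimation?, IEEE Trans. Signal Process. 59 (2011).
5. C. Thrampoulidis, E. Abbasi and B. Hassibi, Precise error analysis of regularized M-estimators in high dimensions, IEEE Trans. Inf. Theory 64 (2018).
6. G. Reeves and H. Pfister, The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact, IEEE Trans. Inf. Theory 65 (2019).
7. J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová, Optimal errors and phase transitions in high-dimensional generalized linear models, PNAS 116 (2019).
8. M. Celentano and A. Montanari, Fundamental barriers to high-dimensional regression with convex penalties, Ann. Statist. 50 (2022).
9. B. Tan, A. Yang and C. Rush, Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs, arXiv:2608.07432.
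10. M. Celentano, Z. Fan, L. Lin and S. Mei, Mean-field variational inference with the TAP free energy: geometric and statistical properties in linear models, preprint (2023).
11. J. Liu and Z. Yu, TAP accuracy below the fluctuation scale and universal posterior geometry in spherical linear models, arXiv:2609.20577.
12. G. Reeves, Dimension-free bounds for generalized first-order methods via Gaussian coupling, preprint (2025).
13. J. Barbier and N. Macris, The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference, Probab. Theory Relat. Fields 174 (2019).
14. A. Adhikari, C. Brennecke, P. von Soosten and H.-T. Yau, Dynamical approach to the TAP equations for the Sherrington–Kirkpatrick model, J. Stat. Phys. 183 (2021).
15. J. Barbier, D. Panchenko and M. Sáenz, Strong replica symmetry for high-dimensional disordered log-concave Gibbs measures, arXiv:2009.12939.
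16. P. Bizeul, B. Klartag and J. Lehec, Presenting a proof of the Kannan–Lovász–Simonovits conjecture, arXiv:2610.05474.
17. B. Klartag, Logarithmic bounds for isoperimetry and slices of convex sets, Ars Inveniendi Analytica (2023).
18. R. Eldan, Thin shell implies spectral gap up to polylog via a stochastic localization scheme, Geom. Funct. Anal. 23 (2013).
19. D. Trevisan, Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients, Electron. J. Probab. 21 (2016).
20. P. Bizeul and B. Klartag, Distances between non-symmetric convex bodies: optimal bounds up to polylog, arXiv:2510.20511.
21. F. Otto and C. Villani, Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality, J. Funct. Anal. 173 (2000).
22. Y. Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$, Lecture Notes in Math. 1317 (1988).
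23. C. Thrampoulidis, S. Oymak and B. Hassibi, Regularized linear regression: a precise analysis of the estimation error, COLT (2015).
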